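# On Evolvability: The Swapping Algorithm, One Slot at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diochnos and Turán proved that Valiant's swapping algorithm, with covariance as its fitness function, evolves short monotone conjunctions under nondegenerate product distributions. They also sharpened Valiant's bounds for correlation under the uniform distribution. We give a short, self-contained proof of both results. One identity replaces the case analysis of mutations for both fitness functions. For covariance it shows that each position of the hypothesis can only move up a fixed ranking of the variables. The proof does not need the assumption that distinct probabilities of the distribution are separated.

**Key words:** learning, evolution, local search.

## 1 Introduction

In Valiant's model of evolvability [7], a hypothesis approaches an unknown target through small random mutations, guided only by empirical estimates of fitness. Valiant's first example was the class of monotone conjunctions under the uniform distribution, evolved by adding, deleting and swapping variables.

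Diochnos and Turán [3] proved three convergence theorems for this *swapping algorithm*. Their main result for product distributions, [3, Theorem 6.4], says that it evolves short targets under nondegenerate distributions if fitness is measured by covariance. With exact fitness values, neither restriction is needed [3, Theorem 6.3]. For correlation under the uniform distribution, $O(\log(1/\varepsilon))$ iterations suffice from a short initial hypothesis [3, Theorem 4.4].

Their proofs compute the change in fitness for eight kinds of mutation, separately for each fitness function. For covariance, each of the four kinds of swap is split further by comparing probabilities. Every nonzero change is then bounded away from zero, which requires distinct probabilities to be separated.

Kanade, Valiant and Vaughan [6] revisited the uniform case with similar techniques, obtaining resistance to drift and a bound of $O(1/\varepsilon^2)$ iterations. Diochnos studied correlation when all variables have the same bias, for the swapping algorithm [1] and for another mutation mechanism [2]. We know of no later simplification of the covariance results.

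Here all three theorems are proved, for the same algorithm and with the same or better bounds (Theorems 4.2, 5.3 and 5.4). There are three simplifications.

- One identity, Lemma 3.1, covers all mutations and both fitness functions. Closed formulas for the fitness and tables of signs are not needed.
- For covariance, one ranking of the variables controls all improving mutations, and the bound on their number is immediate.
- The size of a fitness change is bounded from below only for two obvious moves towards a short target. This also removes the separation assumption.

Several ingredients come from earlier work. Valiant [7] evaluates a mutation by looking at the points where the hypothesis changes, and Lemma 3.1 is a general form of that computation. A footnote of [3] observes that additions and deletions are swaps with the constant 1, and our slots merge the two arrays used there to count steps. The principle that one noticeably better neighbor is enough appears in Feldman [4] and in the strictly beneficial neighborhoods of [6]. The only result used without proof is Hoeffding's inequality.

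Section 2 explains the idea. Section 3 defines the algorithm and proves the common lemmas. Sections 4 and 5, which are independent of each other, treat the uniform distribution and covariance. Section 6 has some closing remarks.

## 2 An Informal Description of the Argument

Write a hypothesis of size at most $q$ in $q$ slots, filling the unused slots with the constant *true*. Every mutation then overwrites one slot.

Give a variable $z$ the score $\Pr[z\text{ is false}]$ if it belongs to the target, and the negative of this number otherwise. Give the constant the score 0. It turns out that covariance can increase only if the score in the overwritten slot increases. There are at most $n+1$ scores, so there are at most $nq$ improvements in a row. Until the target is reached, inserting a missing variable or deleting a superfluous one is an improvement large enough to be seen on a sample. So the algorithm keeps improving, and must arrive at the target.

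## 3 Preliminaries

There are $n$ independent Boolean variables, and the variable $z$ is true with probability $p_z\in(0,1)$. A monotone conjunction takes the values $1$ (true) and $-1$ (false), and is identified with its set of variables. The conjunction $h$ is true with probability $P(h)=\prod_{z\in h}p_z$. The variables of the target $c$ are *good*, and the others are *bad*. The fitness $F(h)$ is either the correlation or the covariance:

$$
\mathrm{Perf}(h,c)=\mathbf E[hc]=1-2\Pr[h\ne c],\qquad \mathbf{Cov}[h,c]=\mathbf E[hc]-\mathbf E[h]\,\mathbf E[c].
$$

It is estimated by replacing each expectation with its mean over $s$ fresh examples. Throughout, $0<\varepsilon<1$ and $0<\delta\le 1/2$.

The swapping algorithm [3, Algorithm 1] has an integer threshold $q\ge1$ and tolerances $t,T>0$. A conjunction is *short* if its size is at most $q$, and *long* otherwise. The neighbors of $h$ are $h$ itself and the results of the following *mutations*:

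- deleting a variable;
- swapping a variable for one outside $h$, if $|h|\le q$;
- adding a variable, if $|h|<q$.

Thus there are $O(nq)$ neighbors, and a short hypothesis stays short.

Let $\tau=t$ if $h$ is short and $\tau=T$ if $h$ is long. A mutation is *beneficial* if its estimated change in fitness is at least $\tau$, *deleterious* if that change is below $-\tau$, and *neutral* otherwise. Staying at $h$ is neutral. An iteration moves to a random beneficial neighbor if there is one, and otherwise to a random neutral neighbor. For long $h$ the choice is uniform. For short $h$ the selection probabilities will not matter. The successive hypotheses are $h_0,h_1,\dots$

We write $\Delta$ for the true change in fitness, and call a mutation *improving* if $\Delta>0$. An *improving chain* is a sequence of consecutive improving mutations of short hypotheses.

### 3.1 The Effect of a Mutation

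A *symbol* is a variable or the true constant $\mathbf 1$, with $p_{\mathbf 1}=1$. For the analysis, we keep a short hypothesis in $q$ *slots*, padded with copies of $\mathbf 1$. A mutation overwrites the symbol $y$ in one slot by a symbol $z$. If $g$ is the conjunction of the other slots, then $|g|\le q-1$ and

$$
\Delta=\gamma_g(z)-\gamma_g(y),\qquad\text{where}\quad \gamma_g(z)=F(g\wedge z)-F(g). \tag{1}
$$

We call $\gamma_g(z)$ the *gain* of $z$.

**Lemma 3.1 (Gain of a Symbol).** *Let $\theta=1/2$ for correlation and $\theta=P(c)$ for covariance. For every conjunction $g$ and every symbol $z\notin g$,*

$$
\gamma_g(z)=4P(g)(1-p_z)\cdot\begin{cases}\theta&\text{if } z\in c,\\ \theta-P(c\setminus g)&\text{otherwise.}\end{cases} \tag{2}
$$

*Proof.* For $z=\mathbf 1$ both sides vanish, so let $z$ be a variable. Write $h=2I_h-1$, where $I_h$ is the indicator that $h$ is true. In both cases $F(h)$ equals $4\,\mathbf E[I_h(I_c-\theta)]$ plus a term independent of $h$. Now $I_g-I_{g\wedge z}$ is the indicator of the event $A$ that $g$ is true and $z$ is false. Hence

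$$
\gamma_g(z)=4\Pr[A]\,\bigl(\theta-\Pr[c\text{ is true}\mid A]\bigr).
$$

Here $\Pr[A]=P(g)(1-p_z)$. The conditional probability is $0$ if $z\in c$, and $P(c\setminus g)$ otherwise. □

### 3.2 From Exact Fitness to Estimates

An iteration is *accurate* if every estimate it uses has error less than $t/2$. Each estimated change then differs from $\Delta$ by less than $t$. So in an accurate iteration at a short hypothesis,

$$
\Delta\ge 2t\ \Rightarrow\ \text{beneficial}\ \Rightarrow\ \Delta>0,\qquad\quad \Delta\le-2t\ \Rightarrow\ \text{deleterious}. \tag{3}
$$

**Definition 3.2 (Correction).** A mutation of a short hypothesis $h$ is a *correction* if it either

(a) writes a good variable into a slot that does not hold a good variable, or

(b) deletes a bad variable, when $h\supseteq c$.

**Lemma 3.3 (Convergence).** *Let $c$ be short. Suppose that every correction has $\Delta\ge2t$ and every improving chain has length at most $L$. Then, from a short hypothesis, accurate iterations reach $c$ within $L$ steps and do not leave it.*

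*Proof.* Every short $h\ne c$ has a correction. Indeed, if $h\supseteq c$ then (b) applies. Otherwise fewer than $|c|\le q$ slots hold good variables, and (a) applies. By (3), every step taken before reaching $c$ is therefore improving, so $c$ is reached within $L$ steps.

A mutation of $c$ either overwrites a good variable by a symbol that is not good, or adds a bad variable. In both cases its reverse is a correction. So it has $\Delta\le-2t$ and is deleterious. □

The next lemma supplies the routine probability estimates, whose details are omitted in [3]. Put

$$
K=0\ \text{ if } h_0 \text{ is short},\qquad K=3\bigl(|h_0|+\lceil\lg(2/\delta)\rceil\bigr)\ \text{ otherwise}.
$$

In both cases $K=O(|h_0|\ln\frac1\delta)$.

**Lemma 3.4 (Sampling).** *Suppose that $|\gamma_g(z)|\le T-t$ whenever $|g|\ge q$, and let $1\le L\le 2nq$. A sample size $s=O(t^{-2}\ln(nq/\delta))$ ensures that, with probability greater than $1-\delta$, the first $K+L$ iterations are accurate and $h_K$ is short.*

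*Proof.* An estimate is formed from at most three means of $\pm1$ variables. Its error is less than $t/2$ if each mean has error less than $t/6$. By Hoeffding's inequality [5], a mean of $s$ independent $\pm1$ variables has error at least $\eta$ with probability at most $2e^{-s\eta^2/2}$. There are $O(nq(K+L))$ estimates, and $K=O(n+\ln\frac1\delta)$. By the union bound, the stated sample size makes the probability of any inaccuracy less than $\delta/2$.

It remains to consider a long $h_0$. In an accurate iteration at a long hypothesis all neighbors are neutral, so a variable is deleted with probability at least $1/2$. Let $X_i=2^{|h_i|}$ if $h_i$ is long and the first $i$ iterations are accurate, and let $X_i=0$ otherwise. Conditioning on everything before the selection in iteration $i+1$ gives $\mathbf E[X_{i+1}]\le\frac34\mathbf E[X_i]$. As $(3/4)^3<1/2$,

$$
\Pr[X_K\neq0]\le\mathbf E[X_K]\le2^{|h_0|}(3/4)^K\le\delta/2. \qquad\square
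$$

## 4 Correlation under the Uniform Distribution

In this section $F$ is correlation and $p_z=1/2$ for every variable. With $u=|c\setminus g|$, equation (2) reads

$$
\gamma_g(\text{good})=2^{-|g|},\qquad\gamma_g(\text{bad})=2^{-|g|}(1-2^{1-u}),\qquad\gamma_g(\mathbf 1)=0. \tag{4}
$$

### 4.1 Properties of Improving Chains

**Lemma 4.1.** *An improving chain has length at most $2q$.*

*Proof.* By (4), the chain never overwrites a good variable, and never replaces a bad variable by another bad one. It deletes a bad variable only when $u=0$. From then on $u$ stays $0$, so no addition is improving. Hence any change of a slot, except from $\mathbf 1$ to a bad variable, is the last change of that slot. Each slot thus changes at most twice. □

### 4.2 Evolving Targets of Arbitrary Size

We use the parameters of [3]: $q=\lceil\lg(3/\varepsilon)\rceil$, $t=2^{-2q}$ and $T=2^{1-q}$.

**Theorem 4.2** ([3, Theorem 4.4]). *Let $c$ and $h_0$ be arbitrary. With probability greater than $1-\delta$, the hypothesis $h$ obtained after $K+2q=O(q+|h_0|\ln\frac1\delta)$ iterations has $\mathrm{Perf}(h,c)\ge1-\varepsilon$. An iteration evaluates $O(nq)$ hypotheses, each on a sample of size*

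$$
O\Bigl(\varepsilon^{-4}\bigl(\ln n+\ln\tfrac1\delta+\ln\tfrac1\varepsilon\bigr)\Bigr).
$$

*Proof.* For $|g|\ge q$, (4) gives $|\gamma_g(z)|\le2^{-q}\le T-t$. Also $t^{-2}\le(6/\varepsilon)^4$. By Lemma 3.4 it is enough to consider $2q$ accurate iterations from a short hypothesis.

**Short Target.** By (4), a correction has $\Delta=2^{-|g|}$ or $\Delta=2^{1-|g|-u}$. Both are at least $2t$, since $|g|<q$ and $u\le q$. By Lemmas 3.3 and 4.1, the final hypothesis is $c$.

**Long Target.** Now $|g|<q$ implies $u\ge2$, so every variable has gain at least $2^{-q}\ge2t$. By (3), all additions are beneficial and all deletions are deleterious. Every step is therefore improving until the size is $q$. This size is reached within $2q$ steps by Lemma 4.1, and then it cannot change. Finally, $|h|=q$ gives

$$
\mathrm{Perf}(h,c)\ge1-2\bigl(P(h)+P(c)\bigr)\ge1-3\cdot2^{-q}\ge1-\varepsilon. \qquad\square
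$$

## 5 Covariance under Product Distributions

Now $F$ is covariance, so $\theta=P(c)$. The target is assumed non-empty, since otherwise $F$ is identically zero. Define the *score* of a symbol by

$$
\sigma(z)=\begin{cases}1-p_z&\text{if } z\in c,\\ -(1-p_z)&\text{otherwise.}\end{cases}
$$

**Lemma 5.1 (Ranking).** *An improving mutation strictly raises the score in its slot. Consequently, an improving chain has length at most $nq$.*

*Proof.* By (2),

$$
\gamma_g(z)=4P(g)\,\sigma(z)\cdot\begin{cases}P(c)&\text{if }\sigma(z)>0,\\ P(c\setminus g)-P(c)&\text{if }\sigma(z)\le0.\end{cases} \tag{5}
$$

Both factors after the brace are nonnegative and independent of $z$. So, for fixed $g$, the gain is a nondecreasing function of the score, and (1) gives the first claim. There are at most $n+1$ scores, so each slot changes at most $n$ times. □

**Lemma 5.2 (Size of a Correction).** *A correction that writes the good variable $x$, or deletes the bad variable $x$, has*

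$$
\Delta\ \ge\ 4P(g)(1-p_x)\min\{P(c),\,1-P(c)\}\ >\ 0.
$$

*Proof.* Use (5). In case (a) the overwritten symbol has gain at most $0$, so $\Delta\ge\gamma_g(x)=4P(g)(1-p_x)P(c)$. In case (b) we have $P(c\setminus g)=1$, so $\Delta=-\gamma_g(x)=4P(g)(1-p_x)(1-P(c))$. □

In the *unbounded-precision* model of [3], a mutation is beneficial if $\Delta>0$ and neutral if $\Delta=0$. Sizes are unrestricted, which amounts to $q=n$.

**Theorem 5.3** ([3, Theorem 6.3]). *In the unbounded-precision model, the swapping algorithm with covariance reaches $c$ from any initial hypothesis within $n^2$ iterations, and stays there.*

*Proof.* There are finitely many corrections, so by Lemma 5.2 they all have $\Delta\ge 2t$ for some $t>0$. In this model (3) holds for every $t>0$, and (3) is the only property of the iterations used in Lemma 3.3. Apply that lemma with $L=n^2$, as allowed by Lemma 5.1. □

### 5.1 Evolving Short Targets with Bounded Precision

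A $\mu$-nondegenerate distribution in the sense of [3] satisfies two conditions. The first is

$$
\mu\le p_z\le1-\mu\quad\text{for every variable } z. \tag{6}
$$

The second is that distinct numbers among the $p_z$ and $1-p_z$ are at least $\mu$ apart. We need only the first.

**Theorem 5.4** ([3, Theorem 6.4], without the separation condition). *Assume (6), and let $1\le|c|\le q$, $\ 0<t\le2\mu^{2q}$ and $T\ge4(1-\mu)^q+t$. For every $h_0$, with probability greater than $1-\delta$, the hypothesis obtained after $K+nq=O(nq+|h_0|\ln\frac1\delta)$ iterations is $c$. An iteration evaluates $O(nq)$ hypotheses, each on a sample of size $O(t^{-2}\ln(nq/\delta))$.*

*In particular, for $q=\lceil\frac1\mu\ln\frac1\varepsilon\rceil$ and $t=2\mu^{2q}$ the sample size is*

$$
O\left(\Bigl(\frac1\mu\Bigr)^{4}\Bigl(\frac1\varepsilon\Bigr)^{(4/\mu)\ln(1/\mu)}\Bigl(\ln n+\ln\frac1\delta+\ln\frac1\mu+\ln\frac1\varepsilon\Bigr)\right).
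$$

*Proof.* For $|g|\ge q$, (2) gives $|\gamma_g(z)|\le4P(g)\le T-t$. By Lemma 3.4 it is enough to consider $nq$ accurate iterations from a short hypothesis. Since $1\le|c|\le q$, both $P(c)$ and $1-P(c)$ are at least $\mu^q$. So by Lemma 5.2 every correction has

$$
\Delta\ge4\mu^{q-1}\cdot\mu\cdot\mu^q\ge2t.
$$

By Lemmas 3.3 and 5.1, the final hypothesis is $c$. For the particular parameters, $t^{-2}\le\mu^{-4q}\le\mu^{-4}(1/\varepsilon)^{(4/\mu)\ln(1/\mu)}$. □

The theorem holds for every threshold $q$, and its range of tolerances includes the value $t=2\mu^{2q+2}$ used in [3].

## 6 Further Remarks

The argument gives somewhat more than was stated. A long initial hypothesis costs only $O(|h_0|+\ln\frac1\delta)$ iterations. Moreover, if the variables have only $k$ distinct probabilities, then there are at most $2k+1$ scores, and an improving chain has length at most $2kq$. Under the separation condition of [3] we have $k\le1/\mu$. In that case a short initial hypothesis evolves into the target within $2q/\mu$ accurate iterations, whatever the value of $n$.

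Lemma 5.1 holds for targets of any size, but the bound of Lemma 5.2 weakens as $P(c)$ decreases. The question raised in [3] about long targets, for covariance with bounded precision, is not addressed here.

## References

[1] Dimitrios I. Diochnos. On the Evolution of Monotone Conjunctions: Drilling for Best Approximations. In *ALT 2016*. Springer, 2016.

[2] Dimitrios I. Diochnos. On the Evolvability of Monotone Conjunctions with an Evolutionary Mutation Mechanism. *J. Artif. Intell. Res.*, 70:891–921, 2021.

[3] Dimitrios I. Diochnos and György Turán. On Evolvability: The Swapping Algorithm, Product Distributions, and Covariance. In *SAGA 2009*. Springer, 2009.

[4] Vitaly Feldman. A Complete Characterization of Statistical Query Learning with Applications to Evolvability. In *FOCS 2009*. arXiv:1002.3183.

[5] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58(301):13–30, 1963.

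[6] Varun Kanade, Leslie G. Valiant, and Jennifer Wortman Vaughan. Evolution with Drifting Targets. In *COLT 2010*. arXiv:1005.3566.

[7] Leslie G. Valiant. Evolvability. *J. ACM*, 56(1), Article 3, 2009.
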